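\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{[n]}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\Res}{Res}
\DeclareMathOperator{\artanh}{artanh}

\title{What Nearly Anonymous Values Cannot Resolve:\\
Sharp Exponents for Weighted Shapley Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Semivalues jointly reveal $n^2-n+1$ of the $2^n-1$ dimensions of an $n$-player game.
Fried (2026) showed that the weighted Shapley values reveal all of them. We determine
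how much of this gain survives when payoffs are known only approximately and no weight
exceeds $R$ times another. Let $\eta=(1-\eta)^R$ and $K=1/(1-2\eta)$. For every
$n\ge2$ and $R>1$, the worst-case amplification of error in recovering a game from these
values, in the maximum norm, lies between $K^{n-1}/(4n)$ and $15n^2K^{n-1}$. For $R=2$
the base is $2+\sqrt5$, and the amplification is polynomial if and only if
$R=\Omega(n)$. The upper bound comes from a closed inversion formula. The lower bound
comes from an explicit game, and for fixed $R$ its exponent persists among convex games
with identical semivalues. We also count what remains readable. For fixed $R$ and any
precision that is $o(n^{-2})$ but not smaller than $e^{-o(n)}$, the values can convey
$e^{(C(R)+o(1))n}$ bits about a bounded game, and as many about a simple game. Here
$C(R)<\log2$ is the largest capacity in an explicit family of binary channels.
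\end{abstract}

\section{Introduction}

Take six players, and let coalitions of sizes $0,1,\dots,6$ be worth
\[
0,\quad -4,\quad 56,\quad -252,\quad 432,\quad -243,\quad 0 .
\]
Give the players any weights between $1$ and $2$ and compute the weighted Shapley
value. No payoff exceeds $2$ in absolute value, although marginal contributions run
into the hundreds. There is such a game for every number $n$ of players. Its payoffs
stay in $[-2,2]$ while its largest worths grow like $(2+\sqrt5)^n$, up to a polynomial
factor, and no larger base is possible.

These games mark the limit of a recent identification theorem. Fried~\cite{Fried}
compares families of values by the information they carry about the game. The
semivalues, which are anonymous, carry $n^2-n+1$ dimensions. The weighted Shapley
values carry all $2^n-1$ \cite[Theorem~7.1]{Fried}. Since payoffs are analytic in the
weights, the same is true if the weights are confined to an arbitrarily small
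neighborhood of equality. Measured by rank, then, the slightest departure from anonymity
reveals everything. Fried also reports that his measurement matrices lose rank in
floating point at six players \cite[Remark~7.2]{Fried}. Can a better choice of weights
make identification stable? We show that it can, but only if the ratio between weights
is allowed to grow linearly with $n$.

\textbf{Related work, and what is borrowed.} Weighted values originate with
Shapley~\cite{Shapley} and were axiomatized by Kalai and Samet~\cite{KS}. We use
Owen's formula for them as integrals along a path~\cite{Owen}. The kernel of a single
weighted value was studied by Dragan~\cite{Dragan}, and the set of all weighted values
of a single game by Monderer, Samet and Shapley~\cite{MSS}. The common kernel of the
semivalues was constructed by Amer, Derks and Gim\'enez~\cite{ADG}. The closest result
to ours is Fried's rank theorem; we know of no earlier bound on the stability of
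recovering a game from the weighted family. From \cite{Fried} we also take the
mixed-difference audits, the use of products of differences to evade them, and the
device of perturbing $|S|^2$ to obtain convex examples.

Our methods have precedents in other fields. Residues are a classical tool for
inverting combinatorial transforms~\cite{Egorychev}, and complex analysis gives sharp
bounds for undoing noise on the Boolean cube in population recovery~\cite{DOS,PSW}.
The count of bits in \S\ref{sec:capacity} adapts Shannon's random
coding~\cite{Shannon} and the sampling argument behind channel
resolvability~\cite{HV}. Its doubly exponential form parallels identification via
channels~\cite{AD}.

\textbf{This paper replaces the rank by two exponents.} Weights range over $[1,R]^n$
throughout. The results are as follows.
\begin{enumerate}
\item \emph{The inverse} (Theorem~\ref{thm:inverse}). Give a bloc $B$ weight $1$ and
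everyone else weight $R$, and record the total payoff of $B$. One residue formula
recovers the game from these $2^n-1$ totals.
\item \emph{The hardest games} (Theorem~\ref{thm:hard}). Explicit games have worths of
exponential size and payoffs at most $2$ on the whole box of weights. They can also be
made exactly invisible to audits of any fixed order.
\item \emph{The stability exponent} (Theorem~\ref{thm:stability}). The two
constructions match: the error amplification is $K(R)^{n-1}$ up to polynomial factors
in $n$ that do not depend on $R$. It is polynomial exactly when $R=\Omega(n)$
(Corollary~\ref{cor:threshold}). Convexity does not lower the exponent
(Corollary~\ref{cor:convex}).
\item \emph{The information exponent} (Theorem~\ref{thm:capacity}). For fixed $R$ and
precision between $e^{-o(n)}$ and $o(n^{-2})$, the number of readable bits of a bounded
or simple game is $e^{(C(R)+o(1))n}$. This is exponentially more than semivalues
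provide, and an exponentially small fraction of what is needed to specify a simple game.
\end{enumerate}

\subsection{Conventions}
A game is a function $v\colon2^{\N}\to\mathbb R$ with $v(\varnothing)=0$, where
$n\ge2$. We write $\|v\|=\max_S|v(S)|$. Logarithms are natural unless marked, complex
powers are principal, and $[b^j]F$ is the coefficient of $b^j$ in a power series $F$.
No proof depends on machine computation.

\section{Preliminaries}\label{sec:prelim}

The \emph{multilinear extension} of $v$ is
\begin{equation}\label{eq:mle}
f_v(x)=\sum_Sv(S)\prod_{j\in S}x_j\prod_{j\notin S}(1-x_j)
=\sum_{T\ne\varnothing}d_T\prod_{j\in T}x_j ,
\end{equation}
where the $d_T$ are the Harsanyi dividends. For positive weights $\lambda$, with
$\lambda(T)=\sum_{j\in T}\lambda_j$, the \emph{weighted Shapley value} is
\begin{equation}\label{eq:owen}
\varphi_i^\lambda(v)=\sum_{T\ni i}d_T\frac{\lambda_i}{\lambda(T)}
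=\int_0^1\partial_if_v(t^{\lambda_1},\dots,t^{\lambda_n})\,
\lambda_it^{\lambda_i-1}\,dt .
\end{equation}
The second form is Owen's~\cite{Owen} and can be checked on each monomial. It has a
probabilistic reading. Let the players arrive independently, player $j$ by time
$t\in[0,1]$ with probability $t^{\lambda_j}$. Then $\varphi^\lambda_i(v)$ is the expected
marginal contribution of $i$ on arrival.

Rescaling $\lambda$ changes nothing, so weights with ratios at most $R>1$ may be taken
in $[1,R]^n$. Define
\[
\|v\|_R=\max_{\lambda\in[1,R]^n}\max_i|\varphi_i^\lambda(v)|,
\qquad
\kappa_n(R)=\sup_{v\ne0}\frac{\|v\|}{\|v\|_R}.
\]
We call $\kappa_n(R)$ the \emph{error amplification}. If every payoff is reported to
within $\varepsilon$, the largest possible distance between two games consistent with
the same report is $2\varepsilon\kappa_n(R)$. A lower bound on $\kappa_n(R)$ therefore
applies to every recovery procedure, linear or not.

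Let $\eta\in(0,\frac12)$ be the unique solution of $\eta=(1-\eta)^R$, and put
\[
K=K(R)=\frac1{1-2\eta},\qquad a=\frac1{R-1},\qquad \zeta_0=\frac{\eta}{1-\eta}.
\]
Since $\zeta_0=(1-\eta)^{R-1}$,
\begin{equation}\label{eq:zeta0}
\zeta_0^{-a}=\frac1{1-\eta}=1+\zeta_0,\qquad \frac{1+\zeta_0}{1-\zeta_0}=K .
\end{equation}

Following \cite{Fried}, the \emph{audits of order $\le d$} are the functionals
\[
A_T(s)(v)=\sum_{\substack{|S|=s\\ S\cap T=\varnothing}}\
\sum_{U\subseteq T}(-1)^{|T\setminus U|}v(S\cup U),\qquad |T|\le d .
\]
Every semivalue payoff is a linear combination of audits of order $1$.

\begin{remark}[why $K$ appears]
Give a bloc $B$ weight $1$ and the other players weight $R$. At time $t=1-\eta$, the set
of arrivals is $B$ with each membership flipped independently with probability $\eta$.
The inverse of this noise operator has norm $K^n$. This suggests the answer but proves
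neither bound. A payoff integrates over all times, which could destroy information.
Other times and intermediate weights could also add some. The next two sections show
that neither effect changes the exponent.
\end{remark}

\section{The inversion theorem: a game from its bloc payoffs}\label{sec:inverse}

This section inverts the weighted Shapley family and bounds the inverse. The tool is a
class of games defined by residues, for which the path in \eqref{eq:owen} can be shifted
into the complex domain without changing the payoffs. For $\zeta\ne1$ off
$(-\infty,0]$, put
\[
Y_\zeta(x)=\frac{x\zeta^{-a}-\zeta}{1-\zeta},
\]
applied coordinatewise when $x$ is a vector.

\begin{lemma}[shifting the path]\label{lem:shift}
Let $P$ be a multilinear polynomial and let $q$ be holomorphic near $1$. Suppose that
$f_v(x)$ differs by a constant from $\Res_{\zeta=1}q(\zeta)P(Y_\zeta(x))$. For
$\lambda\in[1,R]^n$ put
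\[
\mu_j=a(\lambda_j-1)\in[0,1],\qquad
y_j(t,\zeta)=\frac{t^{\lambda_j}\zeta^{\mu_j}-\zeta}{1-\zeta}.
\]
Then
\[
\varphi_i^\lambda(v)=\int_0^1\Res_{\zeta=1}
\Bigl[q(\zeta)\,\partial_iP\bigl(y(t,\zeta)\bigr)\,\partial_ty_i(t,\zeta)\Bigr]\,dt .
\]
\end{lemma}

\begin{proof}
Let $\sigma=-a\log\zeta$, so that $\zeta^{-a}=e^\sigma$, and set
\[
F(\zeta,s)=\frac{\lambda_ie^{\sigma-s\lambda_i}}{1-\zeta}\,
\partial_iP\bigl(Y_\zeta(e^{-s\lambda_1}),\dots,Y_\zeta(e^{-s\lambda_n})\bigr).
\]
This is a finite sum $\sum_{T\ni i}c_T(\zeta)e^{-s\lambda(T)}$ with coefficients
meromorphic at $1$. Residues in $\zeta$ therefore commute with the integrals below.
Substituting $t=e^{-s}$ in \eqref{eq:owen} gives
$\varphi_i^\lambda(v)=\Res_{\zeta=1}q(\zeta)\int_0^\infty F(\zeta,s)\,ds$. Term by term,
\[
\int_0^\infty F(\zeta,s)\,ds
=\int_0^1\sigma F(\zeta,\theta\sigma)\,d\theta+\int_0^\infty F(\zeta,\sigma+u)\,du .
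\]
The first integral on the right is holomorphic at $\zeta=1$, because
$\sigma/(1-\zeta)$ and
\[
Y_\zeta(e^{-\theta\sigma\lambda_j})=\frac{\zeta^{a(\theta\lambda_j-1)}-\zeta}{1-\zeta}
\]
have removable singularities there, uniformly in $\theta$. It contributes no residue.
In the second integral put $t=e^{-u}$. Then
$e^{\sigma-(\sigma+u)\lambda_j}=t^{\lambda_j}\zeta^{\mu_j}$, which gives the formula.
\end{proof}

For $B\subseteq\N$, let $\lambda^B$ equal $1$ on $B$ and $R$ elsewhere. The \emph{bloc
game} of $v$ is
\[
w_v(B)=\sum_{i\in B}\varphi_i^{\lambda^B}(v).
\]

\begin{theorem}[inversion]\label{thm:inverse}
For every $R>1$, the map $v\mapsto w=w_v$ is a linear bijection of game space, with
inverse
\begin{equation}\label{eq:inverse}
v(S)=w(\N)-\Res_{\zeta=1}\frac{f_w\bigl(Y_\zeta(\one_S)\bigr)}{\zeta}.
\end{equation}
\end{theorem}

\begin{proof}
Let $w$ be any game and define $v$ by \eqref{eq:inverse}. The residue is real. Since
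$Y_\zeta(0)=\zeta/(\zeta-1)$, and $\zeta^{r-1}/(\zeta-1)^r$ has residue $1$ at $1$ for
every $r\ge1$, the residue at $S=\varnothing$ is the sum of the dividends of $w$, which
is $w(\N)$. So $v$ is a game. Its multilinear extension is the right side of
\eqref{eq:inverse} with $x$ in place of $\one_S$. We show that $w_v=w$. The theorem
follows because game space has finite dimension.

Apply Lemma~\ref{lem:shift} with $P=f_w$, $q=-1/\zeta$ and $\lambda=\lambda^B$. The
coordinates of $y$ are $1-\alpha$ on $B$ and $\beta$ off $B$, where
\[
\alpha=\frac{1-t}{1-\zeta},\qquad \beta=\frac{-\zeta(1-t^R)}{1-\zeta}.
\]
Expand $f_w\bigl((1-\alpha)\one_B+\beta\one_{\N\setminus B}\bigr)
=\sum_{j,k\ge0}c_{jk}\alpha^j\beta^k$. Summing the lemma over $i\in B$ differentiates
only the factor $\alpha^j$ with respect to $t$. Hence
\[
w_v(B)=-\sum_{j\ge1,\;k\ge0}c_{jk}
\left(\int_0^1(1-t^R)^k\,\frac{d}{dt}(1-t)^j\,dt\right)
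\Res_{\zeta=1}\frac{(-\zeta)^k}{\zeta(1-\zeta)^{j+k}} .
\]
Each of these rational functions is $O(\zeta^{-2})$ at infinity, so its residues sum to
zero. If $k\ge1$, its only pole is at $1$, and the residue vanishes. If $k=0$, the
residue at $0$ is $1$, so the residue at $1$ is $-1$; the integral is also $-1$.
Therefore
\[
w_v(B)=-\sum_{j\ge1}c_{j0}=c_{00}-f_w(0)=w(B).\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:upper}
For every game $v$ and every $R>1$,
\[
\|v\|\le3\sqrt R\,K^{n-1}\|w_v\|\le3n\sqrt R\,K^{n-1}\|v\|_R .
\]
\end{proposition}

\begin{proof}
Write $w=w_v$. Substitute $\zeta=\bigl(\frac{1-\omega}{1+\omega}\bigr)^2$, which maps
the disc $|\omega|<1$ conformally onto $\mathbb C\setminus(-\infty,0]$ and sends $0$ to
$1$. Then $d\zeta/\zeta=-4\,d\omega/(1-\omega^2)$. Let $\rho\in(0,1)$ be the preimage of
$\zeta_0$. We claim that on the circle $|\omega|=\rho$,
\begin{equation}\label{eq:row}
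|Y_\zeta(x)|+|1-Y_\zeta(x)|\le K\qquad\text{for }x\in\{0,1\}.
\end{equation}
For $x=0$, the left side is
\[
\frac{|1-\omega|^2+|1+\omega|^2}{4|\omega|}=\frac{1+\rho^2}{2\rho}
=\frac{1+\zeta_0}{1-\zeta_0}=K .
\]
For $x=1$, we have $Y_\zeta(1)=1+G(\omega)$ with
\[
G(\omega)=\frac{\zeta^{-a}-1}{1-\zeta}
=\bigl(e^{4a\artanh\omega}-1\bigr)\frac{(1+\omega)^2}{4\omega}.
\]
This is a power series with nonnegative coefficients. So the left side of
\eqref{eq:row} is at most $1+2G(\rho)$, which equals $1+2\zeta_0/(1-\zeta_0)=K$ by
\eqref{eq:zeta0}. The claim follows.

By \eqref{eq:mle} and \eqref{eq:row}, $|f_w(Y_\zeta(\one_S))|\le K^n\|w\|$ on the
circle. Computing the residue in \eqref{eq:inverse} along it gives
\[
|v(S)-w(\N)|\le\frac{4\rho}{1-\rho^2}K^n\|w\|
=\frac{1-\zeta_0}{\sqrt{\zeta_0}}K^n\|w\|
=\frac{K^{n-1}\|w\|}{\sqrt{\eta(1-\eta)}} .
\]
Bernoulli's inequality gives $\eta\ge1-R\eta$. Thus $1/(R+1)\le\eta<\frac12$, and
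$\eta(1-\eta)\ge R/(R+1)^2\ge1/(4R)$. This proves the first inequality. The second holds
because $w(B)$ is a sum of at most $n$ payoffs.
\end{proof}

\section{The hardest games}\label{sec:hard}

We now construct games on which Proposition~\ref{prop:upper} is nearly attained. Their
payoffs must be small for every weight vector in the box, including those with many
distinct weights. This will follow from a convexity property of a disc
(Lemma~\ref{lem:small}). Their worths must be large, which will follow from a renewal
estimate (Lemma~\ref{lem:large}).

For $|b|<1$ put
\[
E(b)=(1+b)\Bigl(\frac{1+b}{1-b}\Bigr)^{a}=(1+b)e^{2a\artanh b},
\qquad \Gamma(b)=E(b)-1 .
\]
The series $\Gamma$ has nonnegative coefficients and no constant term. Fix an integer
$k$ with $0\le k\le n/2$ and let $m=n-k$. The polynomial
\[
Q(\xi)=\prod_{j=1}^k\frac{\xi_{2j-1}-\xi_{2j}}2\ \prod_{l=2k+1}^n(1-\xi_l)
\]
is multilinear and has $m$ factors. Define $g_k(S)=[b^{m-1}]\,Q\bigl(E(b)\one_S\bigr)$.
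Explicitly, with $r=|S\setminus[2k]|$,
\begin{equation}\label{eq:g}
g_k(S)=2^{-k}(-1)^r\prod_{j=1}^k\bigl(\one_S(2j-1)-\one_S(2j)\bigr)\cdot
[b^{m-1}]\,E^k\Gamma^r .
\end{equation}
The basic case is the symmetric game $g_0(S)=(-1)^{|S|}[b^{n-1}]\,\Gamma^{|S|}$. We have
$g_k(\varnothing)=g_k(\N)=0$. For $k\ge1$ this is because the product in \eqref{eq:g}
vanishes. For $k=0$ it is because neither $1$ nor $\Gamma^n$ has a term in $b^{n-1}$.

\begin{lemma}[small payoffs]\label{lem:small}
$\|g_k\|_R\le2$.
\end{lemma}

\begin{proof}
Put $\zeta=(1-b)/(1+b)$, so that $b$ is a local coordinate at $\zeta=1$ and
$E(b)=(1+b)\zeta^{-a}$. Let $P(y)=\prod_{j\le k}(y_{2j-1}-y_{2j})\prod_{l>2k}(1-2y_l)$.
If $y_j=(z_j-\zeta)/(1-\zeta)$, then $1-2y_j=\bigl(1-(1+b)z_j\bigr)/b$, and hence
\begin{equation}\label{eq:PQ}
P(y)=b^{-m}Q\bigl((1+b)z\bigr).
\end{equation}
Taking $z=\zeta^{-a}x$ gives
\[
f_{g_k}(x)=\Res_{b=0}b^{-m}Q\bigl(E(b)x\bigr)
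=\Res_{\zeta=1}\frac{db}{d\zeta}\,P\bigl(Y_\zeta(x)\bigr).
\]
So Lemma~\ref{lem:shift} applies. Using \eqref{eq:PQ} again, now with
$z_j=t^{\lambda_j}\zeta^{\mu_j}$, we obtain
\begin{equation}\label{eq:payoff}
\varphi_i^\lambda(g_k)=\int_0^1[b^{m-1}]\bigl(\partial_iQ(\xi)\,\partial_t\xi_i\bigr)\,dt,
\qquad \xi_j=t^{\lambda_j}(1+b)^{1-\mu_j}(1-b)^{\mu_j}.
\end{equation}

Let $\Omega=\{\xi:|\xi-1|\le1\}$. A point $re^{i\theta}$ with $r>0$ and
$|\theta|<\pi/2$ lies in $\Omega$ exactly when $\log r\le\log(2\cos\theta)$. Since
$\log\cos$ is concave, weighted geometric means of such points stay in $\Omega$. For
$|b|<1$ both $1+b$ and $1-b$ are such points, so
$(1+b)^{1-\mu}(1-b)^\mu\in\Omega$ for all $\mu\in[0,1]$. As $\Omega$ is convex and
contains $0$, every $\xi_j$ lies in $\Omega$.

Each factor of $Q(\xi)$ therefore has modulus at most $1$, so $|\partial_iQ(\xi)|\le1$.
Also $|\partial_t\xi_i|\le2\lambda_it^{\lambda_i-1}$. Both functions are holomorphic in
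$|b|<1$. By Cauchy's estimate, the integrand in \eqref{eq:payoff} has modulus at most
$2\lambda_it^{\lambda_i-1}$, whose integral is $2$.
\end{proof}

\begin{lemma}[large coefficients]\label{lem:large}
For every $j\ge0$,\quad $[b^j]\,(1-\Gamma)^{-1}\ge K^j/2$.
\end{lemma}

\begin{proof}
Let $b_0=1/K=1-2\eta$. By \eqref{eq:zeta0}, $E(b_0)=2(1-\eta)\zeta_0^{-a}=2$. So
$x\mapsto\Gamma(b_0x)$ is the probability generating function of a positive integer
random variable $X$. Again by \eqref{eq:zeta0},
\[
a=\frac{-\log(1-\eta)}{2\artanh b_0}\le\frac{\eta+\eta^2}{2b_0}.
\]
Since $1-b_0^2=4\eta(1-\eta)$, it follows that
\[
\Ex X=b_0E'(b_0)=\frac{2b_0}{1+b_0}+\frac{4ab_0}{1-b_0^2}
\le\frac{1-2\eta}{1-\eta}+\frac{1+\eta}{2(1-\eta)}=\frac32 .
\]
The number $u_j=b_0^j\,[b^j](1-\Gamma)^{-1}$ is the probability that a walk from $0$,
with independent steps distributed as $X$, visits $j$. Splitting according to its last
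visit to $[0,j]$ gives $\sum_{l=0}^ju_{j-l}\Pr(X>l)=1$. Hence
\[
u_j\ge1-\sum_{l\ge1}\Pr(X>l)=2-\Ex X\ge\tfrac12 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:hard}
For $n\ge2$, $R>1$ and $0\le k\le n/2$,
\[
\|g_k\|_R\le2\qquad\text{and}\qquad\|g_k\|\ge\frac{K^{n-1}}{2n\,(2K)^k}.
\]
Every audit of order less than $k$ vanishes on $g_k$. In particular, every semivalue
vanishes on $g_k$ when $k\ge2$.
\end{theorem}

\begin{proof}
The first bound is Lemma~\ref{lem:small}. Coefficient by coefficient,
\[
\sum_{r=0}^{n-2k}E^k\Gamma^r=(1+\Gamma)^k\sum_{r=0}^{n-2k}\Gamma^r
\ \ge\ \sum_{r=0}^m\Gamma^r .
\]
The last sum agrees with $(1-\Gamma)^{-1}$ through degree $m$. By
Lemma~\ref{lem:large}, the numbers $[b^{m-1}]E^k\Gamma^r$ for $0\le r\le n-2k$ therefore
sum to at least $K^{m-1}/2$. At most $n$ of them are nonzero. By \eqref{eq:g}, each
equals $2^k|g_k(S)|$ for some $S$. This gives the second bound.

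If $|T|<k$, one of the $k$ pairs $\{2j-1,2j\}$ misses $T$. Exchanging its two players
preserves the functional $A_T(s)$ and negates $g_k$. So $A_T(s)(g_k)=0$.
\end{proof}

\begin{example}
For $R=2$ we have $\eta=(3-\sqrt5)/2$, $K=2+\sqrt5$ and $\Gamma=b(3+b)/(1-b)$. The
coefficients $[b^5]\Gamma^r$ for $r=1,\dots,5$ are $4,56,252,432,243$. Thus the game in
the introduction is $g_0$ for $n=6$. As a check, give one player weight $2$ and the
others weight $1$. That player has $j$ predecessors with probability $(j+1)/21$, and
receives
\[
\tfrac1{21}(-4+2\cdot60-3\cdot308+4\cdot684-5\cdot675+6\cdot243)=\tfrac{11}{21}.
\]
\end{example}

\section{The stability theorem: the price of nearly equal weights}\label{sec:stability}

This section combines the two bounds. They are uniform in $R$, so we may let $R$ depend
on $n$ and ask how unequal the weights must be for recovery to become stable.

\begin{theorem}\label{thm:stability}
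For every $n\ge2$ and every $R>1$,
\[
\frac{K(R)^{n-1}}{4n}\ \le\ \kappa_n(R)\ \le\ 15n^2K(R)^{n-1}.
\]
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:hard} with $k=0$. For $R\le n^2$ the upper bound
follows from Proposition~\ref{prop:upper}. For $R>n^2$, enlarging the box can only
increase $\|v\|_R$, so
\[
\kappa_n(R)\le\kappa_n(n^2)\le3n^2K(n^2)^{n-1}.
\]
It remains to show $K(n^2)^{n-1}\le5$. In general $\eta\le e^{-R\eta}\le1/(eR\eta)$, so
at ratio $n^2$ we have $2\eta\le2/(n\sqrt e)<1.22/n$. Using $-\log(1-x)\le x/(1-x)$,
\[
(n-1)\log K(n^2)\le\frac{1.22\,(n-1)}{n-1.22}\le\frac{1.22}{0.78}<\log5 .\qedhere
\]
\end{proof}

The relation $R=\log\eta/\log(1-\eta)$ shows that $K$ decreases from $\infty$ to $1$,
with
\begin{equation}\label{eq:asym}
K(R)\sim\frac2{(R-1)\log2}\quad(R\downarrow1),\qquad
\log K(R)\sim\frac{2\log R}R\quad(R\to\infty).
\end{equation}
In particular, for fixed $n$ the amplification has order $(R-1)^{-(n-1)}$ as the weights
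approach equality.

\begin{corollary}[the linear threshold]\label{cor:threshold}
For a sequence $R_n>1$, the amplification $\kappa_n(R_n)$ is bounded by a polynomial in
$n$ if and only if $R_n=\Omega(n)$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:stability}, a polynomial bound is equivalent to
$\log K(R_n)=O(\log n/n)$. If $R_n\ge cn$, this holds by \eqref{eq:asym} and
monotonicity. Conversely, it forces $R_n\to\infty$, and then \eqref{eq:asym} gives
$R_n/\log R_n\ge cn/\log n$ for some $c>0$ and all large $n$. Hence $R_n\ge\sqrt n$
eventually, and substituting this into the logarithm gives $R_n\ge cn/2$.
\end{proof}

\begin{corollary}[convex games]\label{cor:convex}
Let $R>1$, $d\ge1$ and $n\ge2d+2$. There are monotone convex games $v_+$ and $v_-$, with
values in $[0,1]$ and $v_\pm(\N)=1$, that agree under every semivalue and every audit of
order $\le d$, and satisfy
\[
\|v_+-v_-\|=\frac1{n^2},\qquad
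\|v_+-v_-\|_R\le\frac{4\,(2K)^{d+1}}{n\,K^{n-1}} .
\]
\end{corollary}

\begin{proof}
Put $g=g_{d+1}/\|g_{d+1}\|$ and $v_\pm(S)=\bigl(|S|^2\pm g(S)/2\bigr)/n^2$. The first
differences of $|S|^2$ are at least $1$, and its mixed second differences equal $2$. The
corresponding differences of $g/2$ have modulus at most $1$ and $2$. So both games are
monotone and convex. The remaining claims follow from $g(\N)=0$ and
Theorem~\ref{thm:hard}.
\end{proof}

\begin{remark}
For fixed $R$, the base $K$ thus survives even if the game is known to be convex and all
audits of order $o(n)$ are supplied exactly. The upper bound needs only weight vectors
with two levels, so the rest of the box improves stability by at most a polynomial
factor.
\end{remark}

\section{The capacity theorem: what remains readable}\label{sec:capacity}

Theorem~\ref{thm:stability} concerns the least visible direction in game space. This
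section asks how much can be read when the precision is too low for full recovery.
For a class $\mathcal G$ of games, let $H(\mathcal G,R,\varepsilon)$ be the binary
logarithm of the largest size of a subset of $\mathcal G$ whose distinct members satisfy
$\|v-v'\|_R>\varepsilon$. This is the number of bits the payoffs can convey at precision
$\varepsilon$.

Let $\mathcal B_n$ be the class of games with $\|v\|\le1$. Let
$\mathcal S_n\subseteq\mathcal B_n$ be the class of \emph{simple games}, the monotone
$\{0,1\}$-valued games with $v(\N)=1$. With $h(p)=-p\log p-(1-p)\log(1-p)$, put
\[
I(\beta,t)=h\bigl(\beta t+(1-\beta)t^R\bigr)-\beta h(t)-(1-\beta)h(t^R),
\qquad C(R)=\max_{\beta,t\in[0,1]}I(\beta,t).
\]
If a player has weight $1$ with probability $\beta$ and weight $R$ otherwise, then
$I(\beta,t)$ is the mutual information between that weight and whether the player has
arrived by time $t$. It vanishes on the boundary of the square and is positive inside.
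It never equals $\log2$, since that would require $\{t,t^R\}=\{0,1\}$. Hence
$0<C(R)<\log2$. Numerically, $e^{C(2)}\approx1.04$.

\begin{theorem}\label{thm:capacity}
Fix $R>1$. Suppose $\varepsilon=\varepsilon_n$ satisfies $n^2\varepsilon\to0$ and
$\log(1/\varepsilon)=o(n)$. Then both $H(\mathcal S_n,R,\varepsilon)$ and
$H(\mathcal B_n,R,\varepsilon)$ equal $e^{(C(R)+o(1))n}$.
\end{theorem}

It suffices to prove the upper bound for $\mathcal B_n$ and the lower bound for
$\mathcal S_n$. In both proofs $C=C(R)$, the number $\delta>0$ is small and fixed, and
$n$ is large. The letter $c$ denotes positive constants depending only on $R$ and
$\delta$.

\begin{proof}[Proof of the upper bound]
Let $\nu_x$ be the law of a coalition containing each $j$ independently with probability
$x_j$, and let $\mathcal X=\bigcup_{t\in[0,1]}[t^R,t]^n$. Put
$u_i(S)=v(S\cup i)-v(S\setminus i)$. By \eqref{eq:owen}, each $\varphi_i^\lambda(v)$ is
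an average of $\partial_if_v(x)=\Ex_{\nu_x}u_i$ over points $x\in\mathcal X$. We give,
for any function $u$ with $|u|\le2$, a short description of
$x\mapsto\Ex_{\nu_x}u$ that is accurate to $\varepsilon/2$ on $\mathcal X$.

\emph{Step 1: one reference distribution.} Write $D(p\|q)$ for binary relative entropy.
For each $t$ there is a $q$ with $D(p\|q)\le C$ for all $p\in[t^R,t]$. For
$t\in\{0,1\}$, take $q=t$. Otherwise let $\beta\in(0,1)$ maximize $I(\cdot,t)$ and take
$q=\beta t+(1-\beta)t^R$. Then
\[
0=\partial_\beta I=D(t\|q)-D(t^R\|q),\qquad I=\beta D(t\|q)+(1-\beta)D(t^R\|q).
\]
So both divergences are at most $C$, and convexity in $p$ covers the interval. Replacing
$q$ by $q'=(1-\delta)q+\delta/2$ gives $D(p\|q')\le C+2\delta$, with
$q'\in[\delta/2,1-\delta/2]$.

Let $\nu_*(S)=1/\bigl((n+1)\binom n{|S|}\bigr)$. This probability distribution satisfies
$\nu_*(S)\ge q'^{\,|S|}(1-q')^{n-|S|}/(n+1)$. For $x\in[t^R,t]^n$ we therefore have
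\[
\log\frac{\nu_x(S)}{\nu_*(S)}\le\log(n+1)+\sum_jZ_j,\qquad
Z_j=\begin{cases}\log\frac{x_j+\delta}{q'},&j\in S,\\[3pt]
\log\frac{1-x_j+\delta}{1-q'},&j\notin S.\end{cases}
\]
Under $\nu_x$ the $Z_j$ are independent and bounded in terms of $\delta$. Their means
are at most $D(x_j\|q')+2\delta\le C+4\delta$. Put $L=e^{(C+5\delta)n}$. By Hoeffding's
inequality, the event $\nu_x/\nu_*>L$ has $\nu_x$-probability at most $e^{-cn}$,
uniformly over $x\in\mathcal X$.

\emph{Step 2: sampling.} Round $u$ toward zero to a multiple of $\varepsilon/8$, and
call the result $\tilde u$. Let $W_x$ equal $\nu_x/\nu_*$ where this ratio is at most
$L$, and $0$ elsewhere. By Step~1,
\[
\bigl|\Ex_{\nu_*}[\tilde uW_x]-\Ex_{\nu_x}u\bigr|\le\varepsilon/8+2e^{-cn}
\le\varepsilon/4 .
\]
Under $\nu_*$, the variable $\tilde uW_x$ is bounded by $2L$ and has second moment at
most $4L$. Draw $M=\lceil e^{(C+6\delta)n}\rceil$ coalitions independently from $\nu_*$.
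By Bernstein's inequality, the sample mean of $\tilde uW_x$ misses its expectation by
more than $\varepsilon/8$ with probability at most
\[
2\exp(-cM\varepsilon^2/L)=\exp\bigl(-e^{(\delta-o(1))n}\bigr).
\]
Fix an $\varepsilon/(32n)$-net of $\mathcal X$ in the maximum norm, contained in
$\mathcal X$ and of size $e^{O(n^2)}$. By a union bound, some sample is accurate at every
net point. The function $\Ex_{\nu_x}u$ is $4$-Lipschitz in each coordinate, so moving to
the nearest net point costs at most $\varepsilon/8$.

The sampled coalitions and their values under $\tilde u$ thus determine $\Ex_{\nu_x}u$
on $\mathcal X$ to within $\varepsilon/2$. They take $O(nM)$ bits to record. Two games
with the same records for $u_1,\dots,u_n$ satisfy $\|v-v'\|_R\le\varepsilon$. Hence
$H(\mathcal B_n,R,\varepsilon)=O(n^2M)$, and $\delta$ was arbitrary.
\end{proof}

\begin{proof}[Proof of the lower bound]
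Let $(\beta,\tau)\in(0,1)^2$ maximize $I$. The function
$\alpha(t)=\beta t+(1-\beta)t^R$ is a strictly convex increasing bijection of $[0,1]$.
Its inverse $\psi$ is strictly concave and $(1/\beta)$-Lipschitz. Put
$\alpha_0=\alpha(\tau)$ and $m=\lfloor\beta n\rfloor$.

For a bloc $B$ of size $m$, consider the arrival process with weights $\lambda^B$. Let
$\pi_k$ be the $k$th player to arrive and let $S_k=\{\pi_1,\dots,\pi_k\}$. With
probability at least $1-e^{-cn}$, the numbers of arrivals by time $t$ inside and outside
$B$ are within $\delta n/3$ of $\beta tn$ and $(1-\beta)t^Rn$, for all $t$ at once. This
follows from Hoeffding's inequality on a fixed grid of times and monotonicity. On this
event the $k$th arrival time is within $2\delta/(3\beta)$ of $\psi(k/n)$, so
\begin{equation}\label{eq:lln}
\bigl|\,|S_k\cap B|-\beta\psi(k/n)\,n\,\bigr|\le\delta n\qquad\text{for all }k .
\end{equation}

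\emph{Step 1: a size at which the pivot matters.} Let $p_k=\Pr(\pi_k\in B)$, which is
the same for all blocs of size $m$. Since \eqref{eq:lln} holds for every fixed $\delta$,
\[
e_k:=p_1+\dots+p_k=\Ex|S_k\cap B|=\beta\psi(k/n)\,n+o(n)
\]
uniformly in $k$. Put $k_0=\lfloor\alpha_0n\rfloor$ and $\ell=\lfloor\delta n\rfloor$.
By strict concavity of $\psi$,
\[
\sum_{j=k_0-\ell+1}^{k_0}(p_j-p_{j+\ell})=2e_{k_0}-e_{k_0-\ell}-e_{k_0+\ell}\ge cn .
\]
The left side is a sum of $\ell^2$ terms $p_k-p_{k+1}$ with $|k-k_0|<\ell$. We may
therefore fix $k$ with
\begin{equation}\label{eq:gap}
|k-\alpha_0n|\le\delta n,\qquad p_k-p_{k+1}\ge c/n .
\end{equation}

\emph{Step 2: many blocs with disjoint regions.} Let $\mathcal T_B$ be the family of
$k$-sets $S$ with $\bigl||S\cap B|-\beta\tau n\bigr|\le2\delta n$. By \eqref{eq:lln} and
\eqref{eq:gap}, under weights $\lambda^B$ we have $S_k\in\mathcal T_B$ with probability
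at least $1-e^{-cn}$. For a fixed $k$-set $S$ and a uniformly random bloc $B'$ of size
$m$, Stirling's formula gives
\[
\Pr(S\in\mathcal T_{B'})
=\sum_{|j-\beta\tau n|\le2\delta n}\frac{\binom mj\binom{n-m}{k-j}}{\binom nk}
\le e^{-(C-\gamma)n},
\]
where $\gamma=\gamma(\delta)>0$ tends to $0$ with $\delta$. Indeed, as $\delta\to0$ the
exponential rates of the three binomial coefficients tend to $\beta h(\tau)$,
$(1-\beta)h(\tau^R)$ and $h(\alpha_0)$.

Choose $M=\lfloor e^{(C-2\gamma)n}\rfloor$ independent uniform blocs $B_1,\dots,B_M$ of
size $m$. The families
$\mathcal D_j=\mathcal T_{B_j}\setminus\bigcup_{j'\ne j}\mathcal T_{B_{j'}}$ are
disjoint. Averaged over the choice of blocs, the probability under $\lambda^{B_j}$ that
$S_k\notin\mathcal D_j$ is at most $e^{-cn}+e^{-\gamma n}$. So for some choice there is
a set $J$ of at least $M/2$ indices for which this probability is at most
$\theta=2(e^{-cn}+e^{-\gamma n})$.

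\emph{Step 3: one bit for each bloc.} For $X\subseteq J$, let $v_X$ be the simple game
in which $S$ wins if $|S|>k$ or $S\in\bigcup_{j\in X}\mathcal D_j$. Under weights
$\lambda^{B_j}$, the total payoff of $B_j$ is the probability that the pivotal player
belongs to $B_j$. When $S_k\in\mathcal D_j$, the pivotal player is $\pi_k$ if $j\in X$
and $\pi_{k+1}$ if $j\notin X$. For $j\in J$, this total is therefore within $\theta$ of
$p_k$ or of $p_{k+1}$, respectively.

If $X\ne X'$, choose $j$ in their symmetric difference. By \eqref{eq:gap}, the payoffs of
some member of $B_j$ in $v_X$ and $v_{X'}$ differ by at least
$(c/n-2\theta)/n>\varepsilon$. Hence $H(\mathcal S_n,R,\varepsilon)\ge M/2$. Letting
$\delta\to0$ completes the proof.
\end{proof}

\begin{corollary}[a ladder at finite precision]\label{cor:ladder}
At precision $n^{-3}$, the numbers of bits that payoffs can convey about a simple game
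are
\[
\underbrace{O(n^2\log n)}_{\text{all semivalues}}
\ \ll\
\underbrace{e^{(C(R)+o(1))n}}_{\text{weights in }[1,R],\ R>1\text{ fixed}}
\ \ll\
\underbrace{2^{\,n-o(n)}}_{\text{weights in }[1,3n]} .
\]
For large $n$, the last family distinguishes every pair of simple games.
\end{corollary}

\begin{proof}
Every semivalue payoff is a convex combination of the $n^2$ average marginal
contributions, indexed by player and coalition size. For a simple game these lie in
$[0,1]$, and rounding them gives the first bound. The second is
Theorem~\ref{thm:capacity}. By \eqref{eq:asym}, $K(3n)^{n-1}=n^{2/3+o(1)}$, so
$\kappa_n(3n)<n^3$ for large $n$. Distinct simple games have $\|v-v'\|=1$ and are
therefore distinguished. Finally,
$\binom n{\lfloor n/2\rfloor}\le\log_2|\mathcal S_n|\le2^n$, since a simple game may be
prescribed freely on the coalitions of size $\lfloor n/2\rfloor$.
\end{proof}

\section{Concluding remarks}

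Measured by rank, the passage from anonymous values to weighted ones is a single jump to
full information. Measured at finite precision it is gradual, and two functions of the
weight ratio describe it. The base $K(R)$ gives the precision needed to recover every
game (Theorem~\ref{thm:stability}). The capacity $C(R)$ gives the amount readable at the
far lower precisions of Theorem~\ref{thm:capacity}.

\emph{For the axioms}, any fixed departure from equal weights already conveys
exponentially many bits, which supports Fried's emphasis on anonymity. A fixed departure
does not, however, make identification stable. That requires a weight ratio of order
$n$.

\emph{For applications}, the ill-conditioning at bounded weight ratios belongs to the
data themselves. No choice of weight vectors, recovery method or convexity assumption
removes it.

Two problems remain open. The first is to find the number of readable bits at precision
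$e^{-\gamma n}$ for $0<\gamma<\log K(R)$, which would connect our two exponents. The
second is to find the precision needed to distinguish all simple games at a fixed ratio.
Theorem~\ref{thm:stability} shows that any precision below $K^{-(n-1)}/(15n^2)$ suffices,
but our hardest games are not differences of simple games.

\end{document}
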